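# On the Number of Half-Space Projections Needed to Approximate a Nonexpansive Mapping in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many half-space projections, fixed in advance and allowed to use extra dimensions, are needed to approximate a nonexpansive mapping on a subset of a $d$-dimensional unit ball. Up to polynomial bounds and a change of accuracy, the answer is the same for $W$-mappings as for arbitrary compositions of relaxed half-space projections and affine nonexpansive mappings. It is given by the least nonnegative rank of the kernel $\|x-y\|^2-\|Sx-Sy\|^2$ over approximants $S$. For a metric projection it is given by the approximate extension complexity of the set. In particular, retracting the unit ball of symmetric $n\times n$ matrices onto its positive semidefinite part with error $n^{-4}/49$ takes $2^{\Omega(n)}$ projections. We also construct, in infinitely many dimensions $d$, a nonexpansive mapping that is computable in polynomial time but needs $\exp(\Omega(d^{1/7}))$ projections for the constant error $1/10$.

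## 1. Introduction and Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, $E\subset H$ is a subspace of finite dimension $d\ge1$, and $B$ is the closed unit ball of $E$. We write $P_F$ for the metric projection onto a nonempty closed convex set $F$, and $s_\pm=\max\{\pm s,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

We use the following definitions.

(a) A *gate* on a Hilbert space is a mapping
$$Gv=v+\lambda(\langle\nu,v\rangle+\beta)_-\,\nu,\qquad \|\nu\|=1,\quad \beta\in\mathbb R,\quad 0\le\lambda\le2. \tag{1.1}$$
For $\lambda=1$ it is the projection onto a half-space. For $\lambda=2$ we call it a *fold*.

(b) A *scheme of length $L$* is a composition of at most $L$ gates and finitely many affine nonexpansive mappings. The intermediate Hilbert spaces are arbitrary. The factors do not depend on the input.

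(c) The *defect* of a nonexpansive mapping $S:X\to H$, where $X\subset B$, is the kernel
$$\Delta_S(x,y)=\|x-y\|^2-\|Sx-Sy\|^2,\qquad x,y\in X. \tag{1.2}$$

(d) The *nonnegative rank* $\operatorname{rank}_+\Gamma$ of a nonnegative kernel is the least $r$ for which
$$\Gamma(x,y)=\sum_{j=1}^r a_j(x)b_j(y),\qquad a_j,b_j\ge0. \tag{1.3}$$
When $\Gamma$ is a defect, every nonzero term satisfies $\sup a_j\cdot\sup b_j\le4$.

(e) Let $F\subset B$ be nonempty, closed, and convex. We denote by $\operatorname{xc}(F,\delta)$ the least number of inequalities defining a polyhedron that has an affine image $K$ with $F\subset K\subset F+\delta B$. Equations are not counted. This is the *approximate extension complexity* of $F$.

(f) A mapping $S:B\to H$ is an *$\varepsilon$-retraction* onto such a set $F$ if $\|Sp-p\|\le\varepsilon$ for all $p\in F$ and $\operatorname{dist}(Sx,F)\le\varepsilon$ for all $x\in B$.

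To combine nonexpansive mappings $T_1,T_2,\dots$, Shimoji and Takahashi [1] used weights $\gamma_i\in(0,1)$ and the $W$-mappings
$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iT_iU_{n,i+1}+(1-\gamma_i)I,\qquad W_n=U_{n,1}. \tag{1.4}$$
Cheng and Zhang [2] placed these mappings in a viscosity iteration. A special case of it is
$$x_1=x,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)\bigl(\beta_nx+(1-\beta_n)W_nx_n\bigr). \tag{1.5}$$
Under their conditions on the parameters, $x_n$ converges strongly to the common fixed point nearest to $x$. For earlier work on this best approximation problem, see Bauschke [3] and Deutsch and Hundal [4].

Every closed convex subset of $E$ is a countable intersection of half-spaces. Thus (1.5) builds every metric projection of $E$ from half-space projections. Convergence does not tell us how many are needed, or whether a better family, extra variables, or a different iteration would need far fewer. We study this question for arbitrary nonexpansive mappings.

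Schemes also appear as norm-constrained neural networks [5]. Goujon [6] and Murari, Furuya, and Schönlieb [7] recently proved universal approximation theorems for vector-valued nonexpansive mappings, and depth bounds are studied in [8]. We make no claim to the qualitative approximation property. Our subject is the cost of each individual mapping, with no restriction on depth.

For polytopes, Yannakakis [9] identified extension complexity with the nonnegative rank of a slack matrix. Braun, Fiorini, Pokutta, and Steurer [10] treated approximations. Reflections were used to construct small extensions in [11, 12]. The closest lower bounds known to us are those of Hertrich and Loho [13], who used extension complexity for monotone and input-convex networks computing support functions. Their models restrict the signs of the coefficients, whereas schemes restrict only norms.

We prove three results.

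* Theorem 2.1 is an analogue of Yannakakis's theorem for nonexpansive mappings on subsets of $B$. The length of a scheme, the length of a $W$-mapping of half-space projections in $H$, and the nonnegative rank of the defect of an approximant bound one another. The bounds are polynomial in these quantities, $d$, and $1/\varepsilon$, and the error $\varepsilon$ grows by a constant factor.
* Theorem 2.2 shows that a convex subset of $B$ has a short approximate retraction if and only if it has a small approximate linear description. Here the errors change by square roots. In that case its metric projection also has a short approximation.
* Theorem 2.3 shows that, on a discrete cube, a short scheme is close to one polynomial of low degree under all distributions of sufficiently high independence at once. This gives lower bounds at constant accuracy for a mapping that is easy to compute. We know of no earlier superpolynomial bound of this kind for schemes of unrestricted depth.

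The upper bounds are existence statements, and the exponents are not optimized. The lower bounds do not concern methods that choose new half-spaces after seeing the input.

Several ideas are borrowed. Theorem 2.1(ii) combines a "lurking isometry" argument from operator theory [14] with the reuse of an auxiliary vector, as in Belovs and Yolcu [15]. Turning a vector by many nearby projections is classical. Theorem 2.3 is modeled on Braverman's theorem for Boolean circuits [16]. Replacing nonnegative factors by functions of low degree is the strategy of [17, 18], and our truncated functional resembles pseudocalibration [19]. The conformal mapping argument in Lemma 1.6 follows an idea used by Eskenazis and Ivanisvili [20].

The next three lemmas are known.

**Lemma 1.1** (see [11]). *Let $B_n$ be the unit ball of $\mathbb R^n$, and let $0<\delta\le1$. Some polyhedron defined by at most $Cn\log(2/\delta)$ inequalities has an affine image $K$ with $B_n\subset K\subset(1+\delta)B_n$.*

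**Lemma 1.2** (see [10]). *For all large $n$, the matrix $1+(1-\langle a,b\rangle)^2$, indexed by $a,b\in\{0,1\}^n$, has nonnegative rank at least $2^{cn}$.*

On $\mathbb R^n$ with the standard Gaussian measure, let $M_z$ multiply the Hermite component of degree $j$ by $z^j$. Let $N=\sum_i(x_i\partial_i-\partial_i^2)$, which multiplies that component by $j$. Tensors carry the Hilbert–Schmidt norm.

**Lemma 1.3** (see [21, Sections 1.4 and 1.5] and [22]). *The following hold in every dimension.*

(i) *A polynomial $h$ of degree at most $j$ satisfies $\|h\|_p\le(p-1)^{j/2}\|h\|_2$ for $p\ge2$.*

(ii) *If $\psi$ is smooth and all its derivatives have polynomial growth, then $\|N\psi\|_4\le C(\|\nabla^2\psi\|_4+\|\psi\|_4)$.*

(iii) *If $|z|<1$ and $\left|\arg\frac{1-z}{1+z}\right|\le\pi/3$, then $M_z$ has norm at most one on complex $L^4$.*

Part (ii) is Meyer's inequality. It extends to tensor-valued $\psi$: apply it to $\langle\psi,\xi\rangle$ and average the fourth powers over a standard Gaussian tensor $\xi$.

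We now prove three further lemmas. The first shows that, when the $T_i$ are half-space projections, $W_n$ is a scheme of length $n$. It also shows that $x\mapsto x_n$ in (1.5) is then a scheme of length $n^2$.

**Lemma 1.4.** *Let $z_0=x$. Suppose that each of $z_1,\dots,z_n$ is a fixed convex combination of earlier terms, or the image of an earlier term under a fixed gate or affine nonexpansive mapping. If gates are applied $L$ times, then $x\mapsto z_n$ is a scheme of length $L$.*

*Proof.* We prove the assertion for $x\mapsto(\sqrt{w_i}\,z_i)_{i=0}^n$, where $w$ is any probability vector, by induction on $n$. The case $n=0$ is trivial, and we may assume $w_n>0$.

Suppose that $z_n=Gz_i$. Apply the induction hypothesis with weight $w_i+w_n$ at $i$, and split that component isometrically into $(\sqrt{w_i}z_i,\sqrt{w_n}z_i)$. Then apply $v\mapsto\sqrt{w_n}\,G(v/\sqrt{w_n})$ to the last component. On the direct sum this is a gate if $G$ is a gate, and it is affine nonexpansive if $G$ is.

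Suppose that $z_n=\sum_{i<n}\theta_iz_i$. Use the weights $w_i+\theta_iw_n$ and split off the vectors $v_i=\sqrt{\theta_iw_n}\,z_i$. The nonexpansive linear mapping $(v_i)\mapsto\sum_i\sqrt{\theta_i}\,v_i$ produces $\sqrt{w_n}z_n$. □

The link with nonnegative rank comes from the identity
$$(s-t)^2-(|s|-|t|)^2=4(s_+t_-+s_-t_+). \tag{1.6}$$

**Lemma 1.5.** *Let $S:E\to H$ be a scheme of length $L$. There are a subspace $H_0\supset E$ of $H$ with $\dim H_0\le d+L$, a product $\Phi$ of at most $L$ folds of $H$ with normals in $H_0$, and an affine nonexpansive mapping $A:H_0\to H$ such that*
$$S=A\Phi\ \text{ on }B,\qquad \operatorname{rank}_+\Delta_\Phi\le2L. \tag{1.7}$$
*The hyperplane of each fold meets the image of $B$ under the preceding folds.*

*Proof.* We append the factors of $S$ one at a time, starting with $H_0=E$ and $A=\Phi=I$. During the induction, $A$ takes values in the current intermediate space. An affine factor is absorbed into $A$.

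For a gate (1.1), write
$$u(z)=\langle\nu,Az\rangle+\beta=\langle a,z\rangle+\beta',\qquad a\in H_0,\quad\|a\|\le1.$$
If $\lambda=0$, or if $u$ has no zero on the connected set $\Phi(B)$, then the gate agrees on $A\Phi(B)$ with an affine nonexpansive mapping, which we absorb.

Otherwise, put $\theta=\sqrt{\lambda/2}$, choose a unit vector $e\perp H_0$, and define
$$\nu'=\theta a+\sqrt{1-\theta^2\|a\|^2}\,e,\qquad Rz=z+2(\langle\nu',z\rangle+\theta\beta')_-\nu'.$$
Let $A_0$ be the linear part of $A$. For $z\in H_0$ and $s\in\mathbb R$,
$$\|A_0z+s\theta\nu\|^2\le\|z\|^2+2s\theta\langle a,z\rangle+s^2=\|z+s\nu'\|^2.$$
Hence $A'(z+s\nu')=Az+s\theta\nu$ is well defined and nonexpansive on $H_0+\mathbb R\nu'$. For $z\in H_0$,
$$A'Rz=Az+2\theta^2u(z)_-\nu=GAz.$$
The hyperplane of $R$ contains the zeros of $u$, so it meets $\Phi(B)$. This completes the induction.

Finally, $\Delta_\Phi$ is the sum of the decreases in squared distance caused by the successive folds. By (1.6), each decrease has nonnegative rank at most two. □

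Let $\Omega=\{-1,1\}^n$, with uniform measure $\mu_0$. The *degree* of a scalar or vector function on $\Omega$ is the degree of its multilinear expansion. A probability measure is *$j$-wise independent* if it gives every function of degree at most $j$ the same mean as $\mu_0$ does. Let $K_\kappa$ be the operator that averages over independent flips of the coordinates, each with probability $\kappa/2$. It multiplies the component of degree $j$ by $(1-\kappa)^j$.

The point of the next lemma is that the approximation is nonnegative everywhere, while its degree is only polylogarithmic in the error.

**Lemma 1.6.** *Let $0<\kappa\le1/2$, and let $t\ge\max\{2,\log(1/\kappa)\}$ be an integer. For every $f:\Omega\to[0,1]$ there is $f^*:\Omega\to[0,\infty)$ of degree at most $C\kappa^{-3}t^6$ such that*
$$\|f^*-K_\kappa f\|_{L^2(\mu_0)}\le13e^{-t}. \tag{1.8}$$

*Proof.* Put $\rho=\cos(\pi\kappa/2)$ and $\sigma=\sin(\pi\kappa/2)\ge\kappa$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, let $\tilde f=f\circ\operatorname{sign}$, and define
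$$h(x)=\mathbb E\tilde f(\rho x+\sigma Z)+e^{-t},\qquad\varphi=\sqrt h.$$

First, we bound the derivatives of $\varphi$. Let $\xi$ be a symmetric unit tensor of order $j\ge1$. Differentiating the Gaussian density gives
$$\langle\nabla^jh(x),\xi\rangle=(\rho/\sigma)^j\,\mathbb E\bigl[\tilde f(\rho x+\sigma Z)\mathrm{He}_\xi(Z)\bigr],$$
where the Hermite polynomial $\mathrm{He}_\xi$ has degree $j$ and $L^2$ norm $\sqrt{j!}$. Since $0\le\tilde f\le1$ and $h\ge e^{-t}$, the $L^{t/(t-1)}$ norm of the first factor is at most $h(x)^{1-1/t}\le e\,h(x)$. Hölder's inequality and Lemma 1.3(i) therefore give
$$\|\nabla^jh(x)\|\le h(x)\,j!\,D^j,\qquad D=e\sqrt t/\kappa. \tag{1.9}$$

Substitute the Taylor series of $h(x+v)/h(x)-1$ into that of $\sqrt{1+w}$, whose coefficients have modulus at most one. The tensor norm is submultiplicative under symmetrized products, and $j$ can be written as an ordered sum of positive integers in $2^{j-1}$ ways. Thus $\|\nabla^j\varphi(x)\|\le\sqrt2\,j!(2D)^j$ for all $j\ge0$. With $D_1=4tD$, we obtain
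$$\|\nabla^j\varphi(x)\|\le2D_1^j,\qquad0\le j\le2t. \tag{1.10}$$

Next, we approximate $\varphi$ by a function in the range of some $M_{e^{-s}}$. We have $\nabla^jN=(N+j)\nabla^j$ and $2t\le D_1^2$. Induction on $i$, using Lemma 1.3(ii) and (1.10), gives an absolute constant $C_1\ge1$ such that
$$\|\nabla^jN^i\varphi\|_4\le2C_1^iD_1^{j+2i}\qquad\text{whenever }j+2i\le2t.$$
Put $s=(eC_1D_1^2)^{-1}$ and $M=M_{e^{-s}}$. Since $I-M=\int_0^sM_{e^{-\tau}}N\,d\tau$,
$$\|(I-M)^t\varphi\|_4\le s^t\|N^t\varphi\|_4\le2e^{-t}.$$
Consequently, $\psi=\sum_{i=0}^{t-1}(I-M)^i\varphi$ satisfies
$$\|\varphi-M\psi\|_4\le2e^{-t},\qquad\|\psi\|_4\le2^{t+1}. \tag{1.11}$$

Next, we approximate $M\psi$ by a polynomial in $L^4$. Define $z(w)$ on the open unit disk by
$$\frac{1-z(w)}{1+z(w)}=\left(\frac{1-w}{1+w}\right)^{2/3}.$$
The function $w\mapsto M_{z(w)}\psi$ is holomorphic with values in $L^2$. Write it as $\sum_jp_jw^j$. Since $z(0)=0$ and $z$ has real Taylor coefficients, $p_j$ is a real polynomial of degree at most $j$. Lemma 1.3(iii) and Cauchy's estimate, applied after integration against a test function, give $\|p_j\|_4\le\|\psi\|_4$.

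Choose $w_0\in(0,1)$ with $z(w_0)=e^{-s}$. Then $1-w_0\ge(\tanh(s/2))^{3/2}\ge(s/4)^{3/2}$. For $p=\sum_{j\le m}p_jw_0^j$,
$$\|p-M\psi\|_4\le\frac{2^{t+1}w_0^m}{1-w_0}\le e^{-t}$$
as soon as $m\ge Cs^{-3/2}(t+\log(1/s))$. Since $1/s$ is an absolute multiple of $t^3\kappa^{-2}$ and $t\ge\log(1/\kappa)$, we can take $m\le C\kappa^{-3}t^6$. By (1.11),
$$\|p^2-h\|_2\le\|p-\varphi\|_4\|p+\varphi\|_4\le12e^{-t}. \tag{1.12}$$

Finally, put $f^*(\omega)=\mathbb E[p(Z)^2\mid\operatorname{sign}Z=\omega]$. This function is nonnegative. Its degree is at most $2m$, since each monomial of $p^2$ involves at most $2m$ coordinates. Two standard Gaussians with correlation $\rho$ have different signs with probability $\arccos(\rho)/\pi=\kappa/2$. Hence
$$\mathbb E[h(Z)\mid\operatorname{sign}Z]=K_\kappa f+e^{-t}.$$
Conditional expectation does not increase the $L^2$ norm, so (1.12) implies (1.8). □

## 2. Main Results

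Let $X\subset B$ be nonempty, and let $T:X\to H$ be nonexpansive. We say that $S$ is an *$\varepsilon$-approximant* of $T$ if $\|Sx-Tx\|\le\varepsilon$ on $X$. We compare three numbers:

* $\ell(T,\varepsilon)$ is the least length of a scheme $E\to H$ that is an $\varepsilon$-approximant;
* $w(T,\varepsilon)$ is the least $n$ for which some $W_n$ in (1.4), generated by half-space projections of $H$, is an $\varepsilon$-approximant (the half-spaces need not have a common point);
* $r(T,\varepsilon)$ is the least value of $\operatorname{rank}_+\Delta_S$ over nonexpansive $\varepsilon$-approximants $S:X\to H$.

**Theorem 2.1.** *Let $X\subset B$ be nonempty, let $T:X\to H$ be nonexpansive, and let $0<\varepsilon\le1$. Then $\ell=\ell(T,\varepsilon)$ and $r=r(T,\varepsilon)$ are finite, and the following hold:*

(i) $r(T,2\varepsilon)\le C(d+\ell)\log\bigl(2(d+\ell)/\varepsilon\bigr)$;

(ii) $\ell(T,2\varepsilon)\le2r^2/\varepsilon^2$;

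(iii) *$\ell\le w(T,\varepsilon)$, and, if $\|Tx\|\le1$ on $X$, then $w(T,2\varepsilon)\le C(d+\ell)^2/\varepsilon$.*

*Proof.* First, we prove (i). Let $S$ be any scheme of length $L$, and write $S=A\Phi$ as in Lemma 1.5. Let $A_0$ be the linear part of $A$, let $d_0=\dim H_0$, and put $g=(I-A_0^*A_0)^{1/2}\Phi$. On $B$,
$$\|Sx-Sy\|^2+\|g(x)-g(y)\|^2=\|\Phi x-\Phi y\|^2. \tag{2.1}$$
In an orthonormal basis of $H_0$, each coordinate of $g$ ranges over an interval of length at most two. Folding the interval at its midpoint halves its length. Do this $m=\lceil\log_2(2\sqrt{d_0}/\varepsilon)\rceil$ times in every coordinate, and subtract the value at $0$. The resulting mapping $g'$ has norm at most $\varepsilon$ on $B$.

Place the values of $g'$ in a subspace of $H$ orthogonal to $S(B)$, and set $S'=S+g'$. By (2.1), the defect of $S'$ is the sum of $\Delta_\Phi$ and the decreases caused by the $d_0m$ new folds. Thus $S'$ is nonexpansive, and
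$$\sup_B\|S'-S\|\le\varepsilon,\qquad\operatorname{rank}_+\Delta_{S'}\le2L+2d_0m,\qquad\dim\operatorname{span}S'(B)\le2d_0+1. \tag{2.2}$$
This gives (i).

Next, we prove (ii). Let $S:X\to H$ be any nonexpansive mapping whose defect has a representation (1.3) with $r$ nonzero terms. Rescale the factors so that $a_j,b_j\le2$. Since $\Delta_S(x,x)=0$, we have $a_j(x)b_j(x)=0$. Hence the positive and negative parts of
$$u_j=(a_j-b_j)/\sqrt8$$
are $a_j/\sqrt8$ and $b_j/\sqrt8$. Put $u=(u_1,\dots,u_r)$, so that $\|u(x)\|^2\le r$. Below, $|u|$ is taken coordinatewise. Identity (1.6) and the symmetry of $\Delta_S$ give
$$\|Sx-Sy\|^2+\|u(x)-u(y)\|^2=\|x-y\|^2+\bigl\||u(x)|-|u(y)|\bigr\|^2. \tag{2.3}$$
Therefore $(x,|u(x)|)\mapsto(Sx,u(x))$ preserves distances, and it extends to an affine isometry on the affine hull of its domain. Composing with the projection onto that hull, we obtain an affine nonexpansive mapping $Q:E\oplus\mathbb R^r\to H\oplus\mathbb R^r$ such that
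$$Q(x,|u(x)|)=(Sx,u(x)),\qquad x\in X. \tag{2.4}$$

If $r=0$, then $Q$ is the required scheme. Otherwise, let $n=\lceil r/\varepsilon^2\rceil$ and define
$$v_0=0,\qquad(y_i,v_i)=Q(x,|v_{i-1}|),\qquad1\le i\le n. \tag{2.5}$$
For $x\in X$, comparison with (2.4) yields
$$\|y_i-Sx\|^2+\|v_i-u(x)\|^2\le\|v_{i-1}-u(x)\|^2.$$
Summing and using convexity, we get
$$\Bigl\|\frac1n\sum_{i=1}^ny_i-Sx\Bigr\|^2\le\frac{\|u(x)\|^2}{n}\le\varepsilon^2. \tag{2.6}$$

To see that this average is a scheme, consider the states
$$n^{-1/2}(y_1,\dots,y_i,\underbrace{x,\dots,x}_{n-i},v_i),\qquad0\le i\le n.$$
The initial state is a linear isometric image of $x$. Each transition consists of $r$ folds and one affine nonexpansive mapping. The average is a nonexpansive linear image of the final state. The length is $rn\le2r^2/\varepsilon^2$, which proves (ii).

On a finite $\varepsilon/3$-net of $X$, the defect of $T$ has finite nonnegative rank. The construction just given supplies a scheme with error $\varepsilon/3$ on the net, and hence with error $\varepsilon$ on $X$. So $\ell(T,\varepsilon)$ is finite for every $\varepsilon$. By (i), so is $r(T,\varepsilon)$.

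Finally, we prove (iii). The first inequality follows from Lemma 1.4. For the second, take an $\varepsilon$-approximant $S=A\Phi$ of length $\ell$, and note that $\|S0\|\le3$. Let $U$ be a linear isometry of $H_0$ onto a subspace $H_1\perp A(H_0)$. Then
$$\tilde Az=Az+U(I-A_0^*A_0)^{1/2}(z-\Phi0)$$
is an affine isometry on $H_0$, with $\tilde A\Phi0=S0$ and $A=P_{H_1^\perp}\tilde A$. The projection $P_{H_1^\perp}$ is a product of $2d_0$ half-space projections.

Choose an affine basis of $H_0$ starting with $\Phi0$. Move its points, one at a time, to their images under $\tilde A$ by reflections in bisecting hyperplanes. Each reflection fixes the points already placed. Thus $\tilde A$ agrees on $H_0$ with a product of at most $d_0+1$ hyperplane reflections.

Follow a point of $B$ through the folds of $\Phi$ and these reflections. Its distance from the hyperplane of each fold is at most two, by Lemma 1.5. In particular, $\|\Phi0\|\le4\ell$. Its distance from the hyperplane used to move $\Phi0$ to $S0$ is therefore at most $2\ell+3$. The later hyperplanes contain $S0$, so its distance from each is at most one. The sum of these bounds is at most $5(d+\ell)$.

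Choose a unit vector $e$ orthogonal to $E$ and to all the normals involved. It is orthogonal to all these trajectories. For one fold, use the coordinates $s=\langle\nu,z\rangle+\beta$ and $t=\langle e,z\rangle$. For $m\ge3$, project successively onto the half-spaces
$$s\sin\theta_j-t\cos\theta_j\ge0,\qquad\theta_j=\pi(1-j/m),\quad1\le j\le m. \tag{2.7}$$
A point $(s,0)$ with $s\ge0$ stays fixed. A point $(s,0)$ with $s<0$ ends at $(|s|\cos^m(\pi/m),0)$. So the fold is reproduced with error at most $\pi^2|s|/(2m)$. Projecting onto the boundary hyperplanes instead reproduces the full reflection with the same error, and uses $2m$ half-space projections.

All the substituted mappings are nonexpansive, so the errors along the exact trajectory add. With $m=\lceil50(d+\ell)/\varepsilon\rceil$, we obtain a product $T_1\cdots T_n$ of $n\le C(d+\ell)^2/\varepsilon$ half-space projections that is within $\varepsilon/2$ of $S$ on $B$. As $\gamma_1,\dots,\gamma_n\to1$, the mapping $W_n$ converges to this product uniformly on $B$. Weights sufficiently close to one give (iii). □

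For metric projections and retractions, the nonnegative rank can be replaced by a quantity that depends only on the set.

**Theorem 2.2.** *Let $F\subset B$ be nonempty, closed, and convex.*

(i) *If a scheme of length $L$ is an $\varepsilon$-retraction onto $F$, where $0<\varepsilon\le1/2$, then*
$$\operatorname{xc}(F,7\sqrt\varepsilon)\le C(d+L)\log\bigl(2(d+L)/\varepsilon\bigr). \tag{2.8}$$

(ii) *For $0<\delta\le1$,*
$$\ell(P_F|_B,3\sqrt\delta)\le8\operatorname{xc}(F,\delta)^2/\delta. \tag{2.9}$$

*Proof.* First, we prove (i). Take $S'$ as in (2.2). It is an $\eta$-retraction with $\eta=2\varepsilon\le1$, so $\|S'x\|\le2$ on $B$. Write $\Delta_{S'}(p,x)=\sum_{j=1}^ra_j(p)b_j(x)$, with $r$ bounded as in (2.2), and let $H'=\operatorname{span}(E\cup S'(B))$.

Consider variables $z\in E$, $v\in H'$, $\tau\in\mathbb R$, and $\alpha\in\mathbb R^r$. Impose $\alpha\ge0$, $|\tau|\le3\eta$, and the equations
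$$\|x-z\|^2-\|S'x-z\|^2+2\langle v,S'x\rangle-\tau=\sum_j\alpha_jb_j(x),\qquad x\in B. \tag{2.10}$$
The terms $\|z\|^2$ cancel, so these equations define an affine subspace. Using Lemma 1.1 and auxiliary variables, require also that $z$ lie in a polytope between $B$ and $(1+\eta)B$. Likewise, require that $v$ lie in a polytope between the balls of radii $\eta$ and $2\eta$ about the origin of $H'$. The total number of inequalities is bounded by the right side of (2.8).

Let $K$ be the set of feasible $z$. For $p\in F$, the choice
$$z=p,\qquad v=S'p-p,\qquad\tau=2\langle v,p\rangle+\|v\|^2,\qquad\alpha_j=a_j(p)$$
is feasible, because both sides of (2.10) then equal $\Delta_{S'}(p,x)$. Thus $F\subset K$.

Conversely, let $z\in K$ and take $x=P_Bz$. The right side of (2.10) is nonnegative, so
$$\|S'x-z\|^2\le\eta^2+8\eta+3\eta\le12\eta.$$
Hence $\operatorname{dist}(z,F)\le\sqrt{12\eta}+\eta\le7\sqrt\varepsilon$, which proves (i).

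Next, we prove (ii). Let $K$, with $F\subset K\subset F+\delta B$, be an affine image of a polyhedron defined by $m=\operatorname{xc}(F,\delta)$ inequalities. Put $R=2P_K-I$. Expanding the squares gives
$$\Delta_R(x,y)=4\langle x-P_Kx,P_Kx-P_Ky\rangle+4\langle y-P_Ky,P_Ky-P_Kx\rangle. \tag{2.11}$$
For fixed $x$, the affine function $z\mapsto\langle x-P_Kx,P_Kx-z\rangle$ has minimum zero on $K$. By linear programming duality, its pullback to the polyhedron is a nonnegative combination of the $m$ slacks. Evaluating at a chosen preimage of $P_Ky$ shows that each term in (2.11) has nonnegative rank at most $m$.

By (2.6), a scheme of length at most $8m^2/\delta$ approximates $R$ within $\sqrt\delta$ on $B$. Its average with the identity is a scheme of the same length, by the splitting used in Lemma 1.4. This average approximates $P_K$ within $\sqrt\delta$. Finally, since $F\subset K$,
$$\|P_Fx-P_Kx\|^2\le\operatorname{dist}(x,F)^2-\operatorname{dist}(x,K)^2\le4\delta,\qquad x\in B.$$
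This proves (2.9). □

The bound (2.9) involves no angles between facets and no error-bound constants. The two parts together show that, for schemes, approximating the nearest point is at most polynomially more expensive than approximating any retraction, with the stated change of accuracy.

We now turn to a restriction on schemes that is effective at constant accuracy.

**Theorem 2.3.** *Let $S:E\to H$ be a scheme of length $L$. Let $\iota:\Omega\to B$ have degree at most $k$, where $k\ge1$, and let $0<\varepsilon\le1$. There are an integer $m$ with*
$$k\le m\le Ck^3\varepsilon^{-6}\log^6\bigl(2k(L+1)/\varepsilon\bigr) \tag{2.12}$$
*and a mapping $\Pi:\Omega\to H$ of degree at most $m$ such that*
$$\|S\circ\iota-\Pi\|_{L^2(\mu)}\le\varepsilon \tag{2.13}$$
*for every $2m$-wise independent probability measure $\mu$ on $\Omega$.*

*Proof.* Write $S=A\Phi$ as in Lemma 1.5, and put $V=\Phi\circ\iota$. Then
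$$\|\iota(\omega)-\iota(\omega')\|^2-\|V(\omega)-V(\omega')\|^2=\sum_{j=1}^{2L}a_j(\omega)b_j(\omega'), \tag{2.14}$$
where we may take $0\le a_j\le4$ and $0\le b_j\le1$. Set
$$\kappa=\frac{\varepsilon^2}{4k},\qquad t=\left\lceil\log\frac{208k(L+1)}{\varepsilon^2}\right\rceil.$$
Choose $m$ satisfying (2.12) and at least as large as the degree bound in Lemma 1.6. Let $J$ be $K_\kappa$ followed by truncation to degree at most $m$.

Fix a $2m$-wise independent measure $\mu$. Functions of degree at most $m$ have the same norm in $L^2(\mu)$ and in $L^2(\mu_0)$. Define a linear functional on kernels by
$$\mathcal E(\Gamma)=\int\bigl(J\Gamma(\omega,\cdot)\bigr)(\omega)\,d\mu(\omega).$$

First, we estimate $\mathcal E$ on the left side of (2.14). The function $J(\|V\|^2)$ has degree at most $m$, and $J$ preserves $\mu_0$-means. Therefore
$$\mathcal E\bigl(\|V(\omega)-V(\omega')\|^2\bigr)=\int\|V\|^2d\mu-2\int\langle V,JV\rangle\,d\mu+\int\|V\|^2d\mu_0. \tag{2.15}$$
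The last integral is at least $\int\|JV\|^2d\mu_0=\int\|JV\|^2d\mu$. Hence
$$\mathcal E\bigl(\|V(\omega)-V(\omega')\|^2\bigr)\ge\|V-JV\|_{L^2(\mu)}^2. \tag{2.16}$$
Formula (2.15) also holds for $\iota$. In that case all the integrands have degree at most $2m$, so $\mu$ can be replaced by $\mu_0$. Parseval's identity gives
$$\mathcal E\bigl(\|\iota(\omega)-\iota(\omega')\|^2\bigr)=2\int\langle\iota,\iota-K_\kappa\iota\rangle\,d\mu_0\le2\kappa k. \tag{2.17}$$

Next, we estimate $\mathcal E$ on the right side. Let $b_j^*\ge0$ be given by Lemma 1.6. Then $Jb_j-b_j^*$ is the truncation of $K_\kappa b_j-b_j^*$ to degree at most $m$. It follows that
$$\|Jb_j-b_j^*\|_{L^2(\mu)}=\|Jb_j-b_j^*\|_{L^2(\mu_0)}\le13e^{-t}.$$
Since $a_jb_j^*\ge0$,
$$\mathcal E\bigl(a_j(\omega)b_j(\omega')\bigr)=\int a_j\,Jb_j\,d\mu\ge-52e^{-t}. \tag{2.18}$$

Finally, apply $\mathcal E$ to (2.14). By (2.16)–(2.18),
$$\|V-JV\|_{L^2(\mu)}^2\le2\kappa k+104Le^{-t}\le\varepsilon^2.$$
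The mapping $JV$ takes values in $H_0$ and does not depend on $\mu$. Since $A$ is affine and nonexpansive, $\Pi=A\circ JV$ satisfies (2.13). □

Our first application concerns a set whose metric projection is given by one eigenvalue decomposition.

**Corollary 2.4.** *Let $E$ be the space of real symmetric $n\times n$ matrices with the Frobenius norm, and let $F_n$ be the set of positive semidefinite matrices in $B$. There is an absolute constant $m_0$ with the following property. If $m$ is an integer with $m_0\le m\le n$, and $0<\varepsilon\le1/(49m^4)$, then every scheme that is an $\varepsilon$-retraction onto $F_n$ has length at least $2^{cm}$.*

*Proof.* Restrict the scheme to matrices supported in the upper left $m\times m$ block, and follow it by the orthogonal projection onto that subspace. This gives a $1/(49m^4)$-retraction onto $F_m$ of the same length $L$. By Theorem 2.2, there is a set $K\supset F_m$, within distance $m^{-2}$ of $F_m$, that is an affine image of a polyhedron with
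$$r\le C(m^2+L)\log\bigl(98m^4(m^2+L)\bigr)$$
inequalities.

For $a,b\in\{0,1\}^{m-1}$, put
$$V_a=\binom{-1}{a}\binom{-1}{a}^{\!\top},\qquad U_b=\frac1m\binom{1}{b}\binom{1}{b}^{\!\top}\in F_m.$$
Since $V_a$ is positive semidefinite and $\|V_a\|\le m$, the affine function $Z\mapsto1+m\langle V_a,Z\rangle$ is nonnegative on $K$. By Farkas's lemma, its pullback is a nonnegative combination of the $r$ slacks and the constant one. Its value at $U_b$ is $1+(1-\langle a,b\rangle)^2$. Lemma 1.2 gives $r+1\ge2^{c(m-1)}$, and the assertion follows. □

In particular, for large $n$, iteration (1.5) needs exponentially many steps to approximate $P_{F_n}$ within $n^{-4}/49$ uniformly on $B$. This holds for every family of half-spaces of $H$ and every choice of parameters made independently of $x$.

**Corollary 2.5.** *For all sufficiently large $k$, in dimension $d=8k2^k$, there are an explicit polytope $F\subset B$ and an explicit nonexpansive mapping $T:B\to B$, with values on a line, such that the following hold:*

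(i) *if a scheme of length $L$ is a $1/20$-retraction onto $F$, then $\log(L+2)>d^{1/7}$;*

(ii) *if $S$ is a scheme of length $L$, $\Lambda\ge1$, and $\|\Lambda Sx-Tx\|\le1/10$ on $B$, then*
$$\Lambda\log(L+2)>d^{1/7}; \tag{2.19}$$

(iii) *$T$ can be evaluated at rational points in time polynomial in the input size and the number of required digits.*

*Proof.* Let $q=2^k$. Choose unit vectors $v_a\in(8k)^{-1/2}\{-1,1\}^{8k}$, indexed by $a\in\mathbb F_q$, with $\langle v_a,v_b\rangle\le1/2$ for $a\ne b$. They can be chosen greedily in time polynomial in $q$. Indeed, by Hoeffding's inequality, each choice excludes a fraction at most $e^{-k}<1/q$ of the candidates.

Identify $\Omega=\{-1,1\}^{kq}$ with the set of functions $\omega:\mathbb F_q\to\mathbb F_q$, using $k$ bits for each value. Define
$$\iota(\omega)=q^{-1/2}(v_{\omega(a)})_{a\in\mathbb F_q}\in\mathbb R^d.$$
This mapping has degree at most $k$, and its values are unit vectors. Let $\mu$ be the uniform measure on the polynomials over $\mathbb F_q$ of degree less than $q/2$, that is, on a Reed–Solomon code. By interpolation, $\mu$ is $q/2$-wise independent. Let $Y$ be the image of this code under $\iota$. Fix a coordinate vector $e$, and put
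$$F=\operatorname{conv}Y,\qquad Tx=\bigl(\tfrac14-\operatorname{dist}(x,Y)\bigr)_+e. \tag{2.20}$$
The mapping $T$ is nonexpansive.

A uniformly random $\omega$ agrees with some codeword in at least $3q/5$ places with probability at most $q^{q/2}2^qq^{-3q/5}=o(1)$. Outside this event, $\langle\iota(\omega),y\rangle\le4/5$ for all $y\in Y$, and hence for all $y\in F$. Thus, with $\mu_0$-probability $1-o(1)$,
$$\operatorname{dist}(\iota(\omega),F)\ge1/5,\qquad\operatorname{dist}(\iota(\omega),Y)\ge\sqrt{2/5},\qquad T\iota(\omega)=0. \tag{2.21}$$

Suppose that $S$ has length $L$ and that $\Lambda\log(L+2)\le d^{1/7}$, where $\Lambda\ge1$. Apply Theorem 2.3 with $\varepsilon=1/(100\Lambda)$. Since $\log(200k\Lambda(L+1))\le Ck\log(L+2)$, we have
$$m\le Ck^9d^{6/7}\le q/4$$
for large $k$. Therefore (2.13) holds for both $\mu$ and $\mu_0$, with the same $\Pi$.

First, take $\Lambda=1$ and suppose that $S$ is a $1/20$-retraction onto $F$. The norm of $\Pi-\iota$ is the same for the two measures, so
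$$\|S\iota-\iota\|_{L^2(\mu_0)}\le\|S\iota-\iota\|_{L^2(\mu)}+\frac{2}{100}\le\frac7{100}.$$
By (2.21), the left side is at least $1/5-1/20-o(1)$. This contradiction proves (i).

Next, suppose that $\Lambda S$ is within $1/10$ of $T$. The mean of $\Pi$ is the same for the two measures, so the two means of $\Lambda S\iota$ differ by at most $1/50$. On the other hand, $T\iota=e/4$ on the support of $\mu$. By (2.21), those means differ by at least $1/4-2/10-o(1)>1/50$. This contradiction proves (ii).

Finally, we prove (iii). Given $x$, round each block of $\sqrt q\,x$ to a nearest $v_a$, which amounts to comparing rational inner products. Suppose that $\|x-\iota(\omega)\|<1/4$ for a codeword $\omega$. The vectors $v_a$ are at distance at least one from each other, so every incorrectly rounded block contributes at least $1/(4q)$ to $\|x-\iota(\omega)\|^2$. Thus fewer than $q/4$ blocks are incorrect. The code has minimum distance $q/2+1$, and standard Reed–Solomon decoding corrects $q/4$ errors in polynomial time [23]. It therefore recovers $\omega$.

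If decoding returns a codeword $\omega$, output $(1/4-\|x-\iota(\omega)\|)_+e$. Otherwise, output zero. This is $Tx$ when $\operatorname{dist}(x,Y)<1/4$. In the remaining case, both the output and $Tx$ are zero. □

**Corollary 2.6.** *Let $d$ and $T$ be as in Corollary 2.5. Consider a feedforward network of any depth and width with $L$ nonlinear units, each a ReLU, an absolute value, or a sorting of two coordinates. Suppose that the product of the spectral norms of its weight matrices is at most $\Lambda$, where $\Lambda\ge1$. If the network approximates the $1$-Lipschitz function $\langle Tx,e\rangle$ within $1/10$ on $B$, then*
$$L>\exp(d^{1/7}/\Lambda)-2.$$

*Proof.* Each unit is a positively homogeneous gate. After normalizing the matrices and rescaling the biases, the network is $\Lambda$ times a scheme of length $L$. Apply (2.19). □
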